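# Bounded Loss, Unbounded Teams: The Optimal Rate of Verified Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilin and Richtárik (2026) analyze teams of agents that improve separate blocks of a shared solution. Their guarantee contracts the gap at a rate proportional to $\mu/\kappa$, where $\mu$ is a block error-bound constant and the number of colors $\kappa$ can be as large as the team. We determine how far this can be improved when the loss has range at most $M$ and each factor involves at most $r$ blocks. With exact corrections and exact local search, accepting the best combination of proposals leaves, after $K$ epochs, a gap of at most
$$
M\,\frac{e^{-\mu K/\kappa}}{1+\mu^2K/r^4},
$$
up to absolute constants in front and in $K$. For $\mu\le1/200$, we prove a matching lower bound, using blocks with large candidate sets. It applies to every randomized algorithm that learns about the task through a prescribed number of verifier calls and $K$ parallel batches of exact corrections. Large teams therefore need $\Theta(r^4M/(\mu^2\varepsilon))$ rounds to reach expected gap $\varepsilon\le M/16$, and square-root acceleration is impossible in this model. If $M$ bounds the total weight of the factors instead, the optimal power is $r^2$. Checking $\lceil\log_2\kappa\rceil$ random combinations per epoch attains both rates, whereas the greedy merge previously suggested for large teams does not.

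## 1 Introduction

When many agents edit one artifact, every edit can be useful while their union is harmful. A coordinator must choose which edits to keep. If it keeps only edits that cannot interact, then on a densely coupled task it keeps one per round.

Ilin and Richtárik (2026) study this problem as finite block optimization. Each agent searches its block using a *correction* that describes its effect on the others, and a verifier scores the proposals. Up to an error floor, the expected gap shrinks by a factor $1-\mu q/\kappa$ per epoch. Here $\mu$ measures the task's geometry, $q$ measures search quality, and $\kappa$ counts the colors of the dependency graph.

To avoid paying for $\kappa$, they propose accepting the best verified *combination* of proposals. Its rate depends on a *realized number of colors*, observed after each epoch. They can bound this number below $\kappa$ in advance when factors are pairwise and conflicts are sparse. They also ask whether corrections allow acceleration of the kind achieved by ProxSkip.

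We ask what merging can guarantee when conflicts are unrestricted. We assume only that each factor involves at most $r$ blocks, and we measure accuracy relative to the range of the loss. The fraction of failed tests in a program is an example, if each test touches at most $r$ modules. In this setting the number of epochs eventually stops growing with the team, and we identify where it stops.

**Contributions.**

1. We prove an $O(1/K)$ rate for the best-combination merge that is independent of the team size and the graph. It holds under the original assumptions, with no larger error floor, and needs only logarithmically many combination checks (Theorem 2).
2. We give a sharp bound on the realized number of colors for every factor order. We also show that greedy merging can need a number of epochs linear in the team size on bounded pairwise tasks (Section 5).
3. Our main result is a lower bound for all algorithms that query exact corrections and the verifier. For $\mu\le1/200$ and sufficiently large blocks, it matches Theorem 2 jointly in $K,\kappa,\mu$ and $r$, up to absolute constants (Theorem 5).

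### 1.1 Notation

We write $y^+=\max\{y,0\}$ and $\operatorname{osc}h=\max h-\min h$. The symbol $\operatorname{avg}_{i\ne j}$ averages over ordered pairs of distinct indices. The Chebyshev polynomial $T_d$ satisfies $T_d(\cos\theta)=\cos d\theta$ and $T_d'(1)=d^2$.

## 2 Related work

**Verified merging.** The model, Assumptions 1–3 and the exhaustive and greedy merges come from Ilin and Richtárik (2026). Li et al. (2026) replace $\kappa$ by the fractional chromatic number and show that it is optimal for merging one fixed set of proposals. Their example places a penalty larger than the total gain on every edge. We study a whole run on a loss of prescribed range, and our lower bound lets the algorithm choose its own proposals.

**Random acceptance.** Applying a random subset of local improvements is an established idea (Zhang et al., 2005). Penna and Viennot (2016) give degree-dependent bounds for network games. Bonnans et al. (2022) use it in a stochastic Frank–Wolfe method for a smooth convex function of an aggregate. Our upper bound is also a Frank–Wolfe argument, and its dependence on $\mu$ parallels the rate under quasar-convexity (Martínez-Rubio, 2025). We derive the required curvature bound from the range alone.

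**Polynomial methods.** Symmetrizing a low-degree function and applying Markov's inequality is the method of Nisan and Szegedy (1994), who also approximate OR by Chebyshev polynomials. Filmus et al. (2016) bound the sensitivity of bounded real functions in this way. We borrow both techniques. The case $\varphi=0$ of Proposition 3 is essentially this sensitivity bound.

**Lower bounds.** Yue et al. (2022) rule out acceleration for smooth Polyak–Łojasiewicz functions. Revealing one hidden coordinate per round is standard in parallel optimization (Nemirovski, 1994; Diakonikolas and Guzmán, 2018), and we encode it by the hidden prefix of LeadingOnes (Droste et al., 2006). Our tie penalty resembles the squared norm in the Frank–Wolfe lower bound on the simplex (Jaggi, 2013). The new step is to obtain bounded range, order $r$ and a global block error bound simultaneously, with optimal parameters.

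## 3 Model and protocol

### 3.1 Task and corrected objectives

Agent $b\in\{1,\dots,m\}$ owns a block $x_b$ in a finite set $\mathcal X_b$. The loss $F=\sum_a\ell_a$ has *order* at most $r$, where $r\ge2$: each factor $\ell_a$ depends on at most $r$ blocks. Define
$$
\Delta(x)=F(x)-\min F,\qquad f_b(u;x)=F(x_{-b},u)-F(x),\qquad D_b(x)=-\min_u f_b(u;x).
$$
Blocks that share a factor are adjacent in the *dependency graph*. We fix a proper coloring of this graph with $\kappa$ colors.

In an *epoch*, all agents start from the same base $x$. Agent $b$ searches a corrected objective $\widehat f_b(\cdot;x)$ with $\widehat f_b(x_b;x)=0$ and returns a proposal $U_b$. The correction is *exact* if $\widehat f_b=f_b$.

### 3.2 Verification and merging

Let $g_b=(-f_b(U_b;x))^+$ be the verified gain, and let $\Gamma=\sum_bg_b$. Block $b$ is *improving* if $g_b>0$. Accepting a set $S$ of proposals gains
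$$
G(S)=F(x)-F(x_{-S},U_S).
$$
Gains add within a color, so the improving blocks of the *best color* gain at least $\Gamma/\kappa$.

The *exhaustive merge* maximizes $G(S)$ over all $S$. The *greedy merge* starts from the best color and keeps adding the proposal with the largest marginal gain while that gain is positive. We also analyze the following rule.

> **Algorithm 1: Sampled merge**
> 1. For $j=1,\dots,\lceil\log_2\kappa\rceil$, form $S_j$ by including each improving block independently with probability $2^{-j}$.
> 2. Verify these sets.
> 3. Accept whichever gains most among them and the best color.

## 4 Convergence for any team size

Let $\mathcal H$ denote the history before a search. The first three assumptions must hold at every base reached.

**Assumption 1 (Two-point accuracy).** At some minimizer $u_b^*$ of $f_b(\cdot;x)$ and at the proposal $U_b$,
$$
|\widehat f_b(u_b^*;x)-f_b(u_b^*;x)|\le\delta_b^*,\qquad
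\mathbb E\big[|\widehat f_b(U_b;x)-f_b(U_b;x)|\,\big|\,\mathcal H\big]\le\delta_b^U.
$$

**Assumption 2 (Search quality).** For some $q\in(0,1]$, we have $\mathbb E[\widehat f_b(U_b;x)\mid\mathcal H]\le q\min_u\widehat f_b(u;x)$.

**Assumption 3 (Block error bound).** For some $\mu\in(0,1]$, we have $\sum_bD_b(x)\ge\mu\Delta(x)$.

The last assumption fixes a scale $M>0$ and an exponent $s$. Every finite task satisfies it for some $M$.

**Assumption 4 (Scale).** One of the following holds.

- *Bounded range* ($s=4$): $\operatorname{osc}F\le M$.
- *Bounded weight* ($s=2$): $\sum_a\operatorname{osc}\ell_a\le M$.

Bounded weight implies bounded range. The converse fails when large factors cancel.

We use the inequalities of A. A. and V. A. Markov (Rivlin, 1990). If a polynomial $p$ of degree at most $r$ maps $[0,1]$ into an interval of length $M$, then on $[0,1]$,
$$
|p'|\le r^2M,\qquad |p''|\le\tfrac23r^2(r^2-1)M. \tag{1}
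$$

**Lemma 1 (A bounded loss limits interference).** *Under Assumption 4, for any fixed proposals, the exhaustive and sampled merges each gain in expectation at least*
$$
\max\Big\{\frac\Gamma\kappa,\ \frac{\Gamma^2}{6r^sM}\Big\}.
$$

*Proof.* Both rules do at least as well as the best color, and the exhaustive merge dominates the sampled one. It remains to prove the second bound for the sampled merge.

Let $p(t)$ be the expected gain when each improving block is accepted independently with probability $t$. Each factor contributes a polynomial of degree at most $r$. Moreover, $p(0)=0$, $p'(0)=\Gamma$, and $p([0,1])$ lies in an interval of length $M$. By (1), $\Gamma\le r^2M$.

In both cases of Assumption 4, $|p''|\le2r^sM$. For $s=4$ this follows from (1). For $s=2$, the contribution of $\ell_a$ to $p''$ is a sum of at most $r(r-1)$ expected mixed second differences. Each has absolute value at most $2\operatorname{osc}\ell_a$. Hence
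$$
p(t)\ge t\Gamma-r^sMt^2. \tag{2}
$$

Put $t_*=\Gamma/(2r^sM)\le1/2$. If $t_*\le1/\kappa$, the best color gains at least $t_*\Gamma$, which suffices. Otherwise, Algorithm 1 uses some probability $t\in(t_*/2,t_*]$. There (2) gives $p(t)\ge3\Gamma^2/(16r^sM)$. ∎

**Theorem 2 (Convergence with unrestricted conflicts).** *Under Assumptions 1–4, let $\Delta_\infty=\sum_b(q\delta_b^*+\delta_b^U)/(\mu q)$. With the exhaustive or sampled merge, for every $K\ge0$,*
$$
\boxed{\ \mathbb E\Delta(x^K)\le\Delta_\infty+M\,\frac{(1-\mu q/\kappa)^{\lfloor K/2\rfloor}}{1+\mu^2q^2K/(12r^s)}\ } \tag{3}
$$

*Proof.* As in Lemma 1 of Ilin and Richtárik (2026), Assumptions 1 and 2 give
$$
\mathbb E[f_b(U_b;x)\mid\mathcal H]\le q\widehat f_b(u_b^*;x)+\delta_b^U\le-qD_b(x)+q\delta_b^*+\delta_b^U.
$$
Assumption 3 then yields $\mathbb E[\Gamma\mid\mathcal H]\ge\mu q(\Delta(x)-\Delta_\infty)$.

Let $y_k=(\mathbb E\Delta(x^k)-\Delta_\infty)^+/M\in[0,1]$. In epoch $k$ we have $\mathbb E\Gamma\ge\mu qMy_k$. Lemma 1 and Jensen's inequality give
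$$
y_{k+1}\le(1-\mu q/\kappa)y_k,\qquad y_{k+1}\le y_k-\gamma y_k^2,\qquad \gamma=\frac{\mu^2q^2}{6r^s}.
$$
These inequalities also hold when $y_k=0$, since the loss never increases. The second implies $1/y_{k+1}\ge1/y_k+\gamma$ while the terms are positive. Apply it for $\lceil K/2\rceil$ epochs, and apply the first for the remaining epochs. ∎

The numerator of (3) is the familiar geometric decay, which disappears as $\kappa$ grows. The denominator does not depend on $\kappa$ or $m$.

## 5 What one merge can keep

**The realized number of colors.** When $\Gamma>0$, this number is $\kappa^*=\Gamma/G^+$, where $G^+=\max_SG(S)$. It is controlled by the largest harm that a combination can do, $G^-=-\min_SG(S)\ge0$.

**Proposition 3 (Sharp bound on realized colors).** *Suppose $F$ has order at most $r$ and $\Gamma>0$. Define $\varphi\in[0,\pi/2)$ by $\tan^2\varphi=G^-/G^+$. Then*
$$
\kappa^*\le r\tan\varphi\,\cot(\varphi/r),
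$$
*where the right side means $r^2$ at $\varphi=0$. For every $r\ge2$ and $\varphi$, the bound is attained in the limit $m\to\infty$.*

*Proof.* With $p$ as in Lemma 1, put
$$
\pi(y)=1-2\,\frac{p((1-y)/2)+G^-}{G^++G^-}. \tag{4}
$$
Then $|\pi|\le1$ on $[-1,1]$, $\pi(1)=\cos2\varphi$, and $\pi'(1)=\kappa^*\cos^2\varphi$.

Compare $\pi$ with $\pi_0(y)=T_r((1+y)\cos^2(\varphi/r)-1)$. The two polynomials agree at $y_0=1$. There are also points $1>y_1>\dots>y_r=-1$ with $\pi_0(y_j)=(-1)^j$. For $j\ge1$, the derivative at $1$ of the $j$th Lagrange basis polynomial for $y_0,\dots,y_r$ has sign $(-1)^j$. Interpolation therefore gives
$$
\pi'(1)\le\pi_0'(1)=r\sin\varphi\cos\varphi\cot(\varphi/r),
$$
which proves the bound.

For sharpness, let $p_0$ correspond to $\pi_0$ under (4). Take $F(x)=-p_0(\sum_bx_b/m)$ on $\{0,1\}^m$, with base $0$ and all proposals equal to $1$. This loss has order at most $r$. As $m\to\infty$, its total verified gain, best gain and largest harm tend to $p_0'(0)$, $G^+$ and $G^-$. ∎

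**Greedy merging.** The greedy rule preserves the bound $\Gamma/\kappa$. It does not inherit Theorem 2, because one slightly better proposal can repeatedly block all the others.

**Proposition 4 (Greedy merging loses the rate).** *For every $n\ge1$ there is a pairwise task with $8n+2$ blocks, total weight at most $M$, and $\mu=1/2$ on the whole domain, with the following property. From a suitable start, with exact corrections and search, the greedy merge has gap at least $M/10$ after $2n$ epochs. The exhaustive merge reaches the optimum in one.*

*Proof.* Two *clock* blocks hold $y_1,y_2\in\{0,\dots,n\}$ and pay $16n$ unless $y_1-y_2\in\{0,1\}$. Each of $8n$ *workers* chooses one of the following:

- a guess $(u_1,u_2)$ of the clocks, at cost $\mathbf 1[u_1\ne y_1]+\mathbf 1[u_2\ne y_2]$;
- an idle symbol $\circ$ or $\bullet$, at cost $1-(y_1+y_2)/(4n)$.

Each pair of workers at $\bullet$ also pays $1/(4n)$. The dependency graph is thus complete, so every color is a single block. The task is pairwise, its optimum is zero, and its total weight is at most $M=40n$.

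By guessing correctly, a worker removes every cost involving it. If the clock penalty is active, setting $y_1=y_2$ removes $16n$ and adds at most $8n$. Hence $\sum_bD_b\ge F/2$ everywhere.

Start with both clocks at zero and all workers at $\circ$, where $F=8n$. Suppose the workers are still at $\circ$, the clock penalty is inactive, and $y_1+y_2<2n$. Exactly one clock improves: it advances by one and gains $2$. Each worker proposes the current clock values and gains at most $1$.

The greedy merge therefore starts with the clock. Each proposed guess now costs $1$, which exceeds the idle cost, so no worker is added. After $2n$ epochs the loss is $4n=M/10$. Accepting only the workers in the first epoch gives loss zero. ∎

## 6 A matching lower bound

We now allow much more than one proposal per agent. A *$K$-round algorithm with budget $P$* knows the domains, factor scopes and parameters. It learns about the loss in two ways.

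- In each of $K$ rounds, it submits a batch of arbitrary bases. For every submitted $x$ and every $b$, it receives the entire function $f_b(\cdot;x)$.
- At any time, it may call the verifier $x\mapsto F(x)$, with unrestricted adaptivity.

The total number of bases and verifier calls is at most $P$. Randomness, memory and computation are unrestricted, and the output $\widehat x$ may be any solution. Local objectives in our tasks are zero, so $f_b$ is the exact correction.

This model includes unlimited private search, candidate lists, speculative bases, worsening moves, and any correction computed from earlier answers. With exact corrections, an epoch using any merge of Section 3 is one round.

**Theorem 5 (Optimality of the rate).** *There is an absolute constant $C$ such that the following holds. Fix $s\in\{2,4\}$, $M>0$, $0<\mu\le1/200$, and integers $r,\kappa\ge2$ and $K,P\ge1$. There is a family of tasks with $\kappa$ blocks of $O(K\log(\kappa P))$ bits each. Every task has order at most $r$, satisfies Assumption 4 with exponent $s$, and satisfies Assumption 3 on the whole domain. Every $K$-round algorithm with budget $P$ has, on some task in the family,*
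$$
\boxed{\ \mathbb E\Delta(\widehat x)\ge\frac M4\,\frac{e^{-C\mu K/\kappa}}{1+C\mu^2K/r^s}\ } \tag{5}
$$

*Proof idea.* Blocks climb a hidden ladder. Each pair pays according to its lower member, so a round reveals only one new rung. Ties are penalized. If blocks are spread out, the lower ones can gain; if they are crowded together, the tied ones can. This gives the block error bound.

We then replace each climber by a group in which *any* member can take the lead. The available gains are counted once per member, but the ladder is climbed no faster. Factors of order $r$ allow groups of size $\Theta(r)$ under bounded weight and $\Theta(r^2)$ under bounded range. The number of rounds is quadratic in this size.

### 6.1 A ladder with a tie penalty

Fix $n\ge2$ and $0<\nu\le1/6$. The levels are $0,\dots,K$ and a top level $\top=K+1$. Their values are $v_0=1$, $v_\top=0$, and
$$
v_{t+1}=v_t-\min\Big\{\frac{v_t}2,\ \frac{64\nu v_t}n+128\nu^2v_t^2\Big\},\qquad 0\le t<K. \tag{6}
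$$
For a vector $\tau$ of $n$ levels, define
$$
c(t,t')=\max\{v_t,v_{t'}\}+\mathbf 1[t=t'<\top],\qquad V(\tau)=\operatorname*{avg}_{i\ne j}c(\tau_i,\tau_j)\in[0,2].
$$
Moving coordinate $i$ to the top gains
$$
\sigma_i(\tau)=V(\tau)-V(\tau_{-i},\top)=\frac2{n(n-1)}\sum_{j\ne i}\Big((v_{\tau_i}-v_{\tau_j})^++\mathbf 1[\tau_i=\tau_j<\top]\Big). \tag{7}
$$
Write $\Sigma=\sum_i\sigma_i$ and $A(\tau)=\frac1n\sum_iv_{\tau_i}$. Then
$$
\Sigma(\tau)=\operatorname*{avg}_{i\ne j}\Big(|v_{\tau_i}-v_{\tau_j}|+2\cdot\mathbf 1[\tau_i=\tau_j<\top]\Big),\qquad V=A+\frac\Sigma2. \tag{8}
$$

**Lemma 6 (Spread or ties).** *Every $\tau$ satisfies $\Sigma(\tau)\ge\nu A(\tau)$.*

*Proof.* Suppose $\Sigma<\nu A$, so that $0<A\le1$. By (8), $\frac1n\sum_i|v_{\tau_i}-A|\le\Sigma<\nu A$. Hence $n'>n/2$ coordinates have values in the open interval
$$
\mathcal J=\big((1-2\nu)A,\,(1+2\nu)A\big)\subseteq(2A/3,\,4A/3).
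$$
Let $l\ge1$ be the number of levels with values in $\mathcal J$. These levels are consecutive and exclude $\top$.

If $l=1$, there are at least $n'(n'-1)\ge n(n-1)/4$ ordered tied pairs. Then $\Sigma\ge1/2>\nu A$, a contradiction.

Suppose $l\ge2$. Two values in $\mathcal J$ have ratio less than two, so the minimum in (6) equals its second argument between these levels. Consecutive values therefore differ by at least $32\nu A(1/n+\nu A)$. Since $\mathcal J$ has length $4\nu A$,
$$
l\le2(l-1)\le\frac1{4(1/n+\nu A)}\le\min\Big\{\frac n4,\frac1{4\nu A}\Big\}.
$$
In particular, $n'\ge2l$. By Cauchy–Schwarz, the number of ordered tied pairs is at least
$$
\frac{n'^2}l-n'\ge\frac{n'^2}{2l}\ge\frac{n^2}{8l}.
$$
Thus $\Sigma\ge1/(4l)\ge\nu A$, again a contradiction. ∎

### 6.2 Groups in which anyone can lead

Take $n$ groups of $N$ blocks. Each block holds a string in $\{1,\dots,Q\}^{K+1}$, where $Q=2\kappa(P+1)$. A task is indexed by a hidden string $z$ of the same form. The *level* of a block is the length of its longest common prefix with $z$.

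Fix weights satisfying
$$
w_1\ge\dots\ge w_N\ge w_{N+1}=0,\qquad \sum_{j=1}^Nw_j=1,\qquad w_1-w_2\ge\tfrac14. \tag{9}
$$
Draw independent ranks $J_1,\dots,J_n$ with distribution $w$. Let $\tau_i$ be the $J_i$th highest level in group $i$, counted with multiplicity, and define
$$
F_z(x)=\mathbb E\,V(\tau). \tag{10}
$$
This is a deterministic loss with values in $[0,2]$. Its minimum is zero, attained when all blocks equal $z$.

**Lemma 7 (Groups amplify the error bound).** *Let $\mu\le1/200$ and $\nu=32\mu/N$. Then $\sum_bD_b(x)\ge\mu F_z(x)$ for every $x$.*

*Proof.* Note that $\nu\le1/6$. Write $D=\sum_bD_b(x)$ and $e_{ij}=\mathbb E[\sigma_i(\tau)\mid J_i=j]\ge0$. For each group $i$,
$$
F_z(x)=\mathbb E\,V(\tau_{-i},\top)+\sum_jw_je_{ij}.
$$
The first term does not depend on group $i$.

Replace the block of rank $k$ in this group by $z$. It takes rank one and contributes zero to the sum. The blocks of ranks $j<k$ move down one rank, and the others keep their ranks. The gain is exactly
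$$
\sum_{j<k}(w_j-w_{j+1})e_{ij}+w_ke_{ik}. \tag{11}
$$
All terms are nonnegative. Keeping only the last one and summing over blocks gives
$$
D\ge\mathbb E\Sigma(\tau). \tag{12}
$$

Let $\lambda_i$ be the highest level in group $i$. Every term of (7) is nonnegative, and each other group draws rank one with probability $w_1\ge1/4$. Hence $e_{i1}\ge\sigma_i(\lambda)/4$. By (9), the gain (11) is at least $e_{i1}/4$ for every $k$. Summing and applying Lemma 6 gives
$$
D\ge\frac N{16}\Sigma(\lambda)\ge2\mu A(\lambda). \tag{13}
$$

Finally, restrict the $(i,j)$ term of (8) to the event $J_j=1$. Independence gives
$$
\mathbb E\Sigma(\tau)\ge\tfrac14\operatorname*{avg}_{i\ne j}\mathbb E|v_{\tau_i}-v_{\lambda_j}|\ge\tfrac14\big(\mathbb EA(\tau)-A(\lambda)\big).
$$
Combining this with (8), (12) and (13),
$$
F_z(x)\le A(\lambda)+\tfrac92\mathbb E\Sigma(\tau)\le\Big(\frac1{2\mu}+\frac92\Big)D\le\frac D\mu.\qquad∎
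$$

The choice $w_1=1$ represents each group by its highest level and uses factors of order $2N$. The next lemma achieves order $O(\sqrt N)$. It does so with decreasing nonnegative weights, so (11) incurs no approximation error.

**Lemma 8 (Large groups with low order).** *If $1\le N\le d^2$ for a positive integer $d$, there are weights satisfying (9) for which $F_z$ has order at most $6d-2$.*

*Proof.* The function
$$
\psi(y)=\frac{1-T_d(1-2y/d^2)}{2y}
$$
is a polynomial of degree $d-1$. It satisfies $\psi(0)=1$, and $0\le\psi(y)\le1/y$ for $0<y\le d^2$. Put
$$
h_i=\psi(i-1)^3,\qquad Z=\sum_{i=1}^Nih_i,\qquad w_j=\frac1Z\sum_{i=j}^Nh_i.
$$
These weights are nonnegative and nonincreasing, and they sum to one. Also,
$$
Z\le1+\sum_{j\ge1}\frac{j+1}{j^3}<4,
$$
so $w_1-w_2=1/Z>1/4$. This proves (9).

Each summation raises the degree of a polynomial by at most one. Thus $\phi(j)=w_1+\dots+w_j$ agrees on $\{0,\dots,N\}$ with a polynomial of degree at most $3d-1$. Now
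$$
\Pr[\tau_i\ge t]=\phi\Big(\sum_{b\in\text{group }i}\mathbf 1[\text{level of }x_b\ge t]\Big).
$$
Expanding shows that $\Pr[\tau_i=t]$ is a sum of functions of at most $3d-1$ blocks each. By independence,
$$
F_z(x)=\operatorname*{avg}_{i\ne j}\sum_{t,t'}c(t,t')\Pr[\tau_i=t]\Pr[\tau_j=t'],
$$
which has order at most $6d-2$. The scopes in this expansion do not depend on $z$. ∎

### 6.3 One rung per round

**Lemma 9 (Corrections reveal one symbol).** *Suppose there are at most $\kappa$ blocks and $z$ is uniform. Every $K$-round algorithm with budget $P$ has $F_z(\widehat x)\ge v_K$ with probability at least $1/2$.*

*Proof.* Fix the algorithm's randomness. We may assume that it respects its budget whatever answers it receives. Call the period in which exactly $k$ rounds have been completed *phase $k$*. The batch for round $k+1$ is submitted in phase $k$, and the output is submitted in phase $K$.

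Run the algorithm against a modified oracle. In phase $k$, this oracle caps the level of each submitted block at $k$. When it returns $f_b(\cdot;x)$, it also caps the level of the varying candidate at $k+1$.

By induction, everything submitted in phase $k$ is a function of $z_1,\dots,z_k$. Conditionally on these symbols, each block submitted in that phase has true level greater than $k$ with probability at most $1/Q$. At most $\kappa(P+1)$ blocks are submitted in total. The expected number of such violations is therefore at most $1/2$, and with probability at least $1/2$ there are none.

On this event, every modified answer is correct. Capping changes no submitted block. A varying candidate of level $t\ge k+1$ has rank one in its group, with or without the cap. Every level $t'$ in another group is at most $k$, so
$$
c(t,t')=v_{t'}=c(k+1,t').
$$
The true and modified runs thus coincide. All output levels are at most $K$, so every pair costs at least $v_K$. ∎

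*Proof of Theorem 5.* For $s=2$, let $N_0=\lfloor r/2\rfloor$. For $s=4$, let $d=\max\{1,\lfloor r/6\rfloor\}$ and $N_0=d^2$. In both cases $N_0\ge r^{s/2}/144$. Set
$$
N=\min\{N_0,\lfloor\kappa/2\rfloor\},\qquad n=\lfloor\kappa/N\rfloor\ge2,\qquad \nu=32\mu/N.
$$
Then $nN\ge\kappa/2$. Add $\kappa-nN$ blocks that do not affect the loss, and use the tasks $(M/2)F_z$.

For $s=2$, take $w_1=1$. There is one factor per pair of groups. It has order at most $2N\le r$ and oscillation at most $M/\binom n2$.

For $s=4$, take the weights of Lemma 8. The range is at most $M$. The order is two if $N=1$; otherwise $d\ge2$ and the order is at most $6d-2\le r$. In both cases, Lemma 7 gives Assumption 3 everywhere.

By Lemma 9, some $z$ gives $\mathbb E\Delta(\widehat x)\ge Mv_K/4$. To estimate $v_K$, put
$$
\alpha=\frac{64\nu}n\le\frac{2^{12}\mu}\kappa,\qquad \beta=128\nu^2=\frac{2^{17}\mu^2}{N^2}.
$$
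Since $(1-y)^{-1}\le1+2y$ for $0\le y\le1/2$, equation (6) gives $1/v_{t+1}\le(1+2\alpha)/v_t+2\beta$. Hence
$$
v_K\ge\frac{e^{-2\alpha K}}{1+2\beta K}.
$$
If $N=N_0$, then $\beta=O(\mu^2/r^s)$ and (5) follows. Otherwise $N\ge\kappa/3$, so $\beta=O(\mu/\kappa)$, and (5) follows from $1+2\beta K\le e^{2\beta K}$. ∎

### 6.4 The number of rounds

**Corollary 10 (Round complexity).** *Consider tasks of order at most $r$ with a proper $\kappa$-coloring, where $r,\kappa\ge2$, that satisfy Assumption 4 and a global block error bound with $\mu\le1/200$. Allow arbitrary finite blocks and any prescribed budget large enough to run the sampled merge. Let $0<\varepsilon\le M/16$, and let $K_\varepsilon$ be the least number of rounds in which an algorithm guarantees expected gap at most $\varepsilon$.*

1. *If $\kappa\ge r^sM/(\mu\varepsilon)$, then $K_\varepsilon=\Theta\big(r^sM/(\mu^2\varepsilon)\big)$.*
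2. *For every $\kappa\ge2$, we have $K_\varepsilon\ge\dfrac{\kappa}{2C\mu}\ln\dfrac{M}{4\kappa\varepsilon}$.*

*Proof.* The proof of Theorem 5 also applies to $K=0$. For part 1, Theorem 2 with $q=1$ and exact corrections gives the upper bound. If $K<r^sM/(16C\mu^2\varepsilon)$, the exponential in (5) exceeds $1/2$ and the denominator is less than $M/(8\varepsilon)$. The expected gap then exceeds $\varepsilon$.

For part 2, substitute $1+C\mu^2K/r^s\le\kappa e^{C\mu K/\kappa}$ into (5). ∎

**What this means.** At accuracy $\varepsilon$, the worst-case price of coupling saturates at about $r^sM/(\mu\varepsilon)$ colors. Beyond that point, more colors do not increase the order of the round complexity. Part 2 rules out replacing $\kappa/\mu$ by its square root, as ProxSkip does for the condition number (Mishchenko et al., 2022). In our oracle model, this answers the acceleration question of Ilin and Richtárik negatively, already for bounded pairwise losses.

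## 7 Conclusions and limitations

For bounded losses, merging interfering proposals improves the coloring guarantee by the factor $1+\mu^2K/r^s$, up to constants. For small $\mu$, no use of exact corrections and verifier calls improves it further in the worst case. A few random combinations achieve this rate, while greedy merging can miss it. A coordinator that prefers the greedy rule can keep the guarantee by starting it from the result of Algorithm 1.

**Limitations.** The lower bound requires $\mu\le1/200$, and its constant is large. It is a worst case over dependency graphs, not a statement about each graph. It uses large candidate sets and hidden factors, so it does not cover binary blocks or agents that know the formulas of their factors. We do not claim optimality in $q$ or in the error floor. Finally, Theorem 2 is weak when a few very bad solutions make $M$ much larger than the initial gap. Proposition 3 then remains useful, because it involves only the combinations available in the current epoch.
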